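# Learning Personalized Assortments Without Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Owen, Pixton, and Simchi-Levi personalize assortments by fitting a multinomial logit model, with $d$ coefficients for each of $J$ products, and offering the assortment that is best for the fit. Their guarantee requires every product to have been explored, and it grows as $J^4$. We ask what happens when their algorithm is refit on its own sales and never explores. For any sequence of $T$ customers, even an adversarial one, we show that its regret is $O(\Gamma\sqrt{dT\log T})$. The factor $\Gamma\le J$ can be computed from the price list, and it is bounded independently of $J$ when prices are evenly spaced. A nested version of the fit, still without exploration, improves $\Gamma$ to $\sqrt\Gamma$, and this dependence is tight for that policy. Occasionally offering fewer products improves it to $\log(2\Gamma)$. As a consequence, although the model has $dJ$ unknown parameters, its minimax regret is $\min\{\sqrt{dT},T^{3/4}\}$ for every $J\ge2$, up to logarithms of $T$ and $d$. The best earlier bound we know is of order $\sqrt{dJT}$.

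## 1 Introduction

An online retailer that personalizes its assortments soon finds that most of its data come from its own past decisions. A product that the current model hides from a group of customers produces no evidence about those customers, so the next model may repeat the mistake. The usual remedy is to experiment, which costs revenue and can be hard to justify within a firm.

This concern shapes the framework of Chen et al. [2015]. Their Personalized Revenue Maximization (PRM) algorithm computes a constrained maximum likelihood estimate and optimizes against it. For assortments, they assume that each product appears in a fraction $\nu$ of the $n$ records and that the second moment matrix of the features is nondegenerate. They then bound the revenue gap by a multiple of $J^4d\sqrt{\log(nd)/(\nu n)}$. For multi-period problems, they suggest an experimental stage followed by repeated use of PRM.

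In this paper we ask whether the experimental stage is needed. It is natural to expect the same answer for pricing and for assortments, which their framework treats in parallel. Unconstrained assortments, however, have a special property. A fitted logit model offers exactly the products whose revenue exceeds its own forecast of the optimal revenue. If the forecast is too high, then the loss is at most the amount by which sales fall short of it. If the forecast is too low, then the true optimal assortment is contained in the one on display. In both cases, any error that costs revenue is visible in the resulting sales.

We make this observation quantitative in three steps.

1. *PRM needs no exploration.* Refit on its own sales, PRM has regret $O(\Gamma\sqrt{dT\log T})$. We assume no coverage of products and no diversity of customers. Here $\Gamma$ is the ratio between the largest and smallest sizes that an optimal assortment can have. For the evenly spaced revenues used in the experiments of Chen et al., the leading term of our bound even decreases with $J$.

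2. *The cost of never exploring.* Fitting separate models to nested parts of the catalog gives an exploration-free policy with regret $O(\sqrt{\Gamma dT\log T})$. We show that both greedy policies can lose $\Omega(\sqrt{\Gamma T})$. The difficulty is that showing too many products dilutes the evidence about the most valuable ones.

3. *The minimax rate.* A seller who sometimes cuts the assortment short attains regret $O(\log(2\Gamma)\sqrt{dT\log T})$. She never has to add a product in order to learn about it. With a lower bound and a high-dimensional variant, this determines the minimax regret up to logarithmic factors for all $d$, $J$, and $T$.

We also return to the offline problem. With a suitable logging design, the factor $J^4/\sqrt\nu$ can be replaced by $\log^{3/2}(2\Gamma)$ in a bound that covers all feature vectors at once.

## 2 Literature Review

Our question connects assortment learning with the study of greedy algorithms. We discuss each in turn, and then the techniques that we borrow.

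Cheung and Simchi-Levi [2017] studied the online version of the personalized multinomial logit (MNL) model. Chen, Wang, and Zhou [2020] obtained regret $\widetilde O(dJ\sqrt T)$ by treating it as a contextual MNL model with $dJ$ parameters. Contextual bounds were sharpened by Oh and Iyengar [2021], Lee and Oh [2024], and Zhang et al. [2026]. The last of these gives a leading term of $\widetilde O(\sqrt{dJT})$ for our model. Kallus and Udell [2020] reduce the dimension through a low-rank assumption. All of these policies explore deliberately, and they allow a limit on assortment size, which we do not. For offline data without features, Han et al. [2025] showed that it suffices to cover the optimal products.

Without features or constraints, Chen, Wang, and Zhou [2018] obtained regret $O(\sqrt T)$ independent of $J$ by searching over revenue thresholds. Peeters and den Boer [2022] did so by stochastic approximation. These are the closest precedents for our rates. Their policies learn a single threshold, whereas here the threshold is a nonlinear function of the customer with $dJ$ parameters. Chen, Wang, and Zhou mention fitting and optimizing as a natural approach, and set it aside as usually incurring regret polynomial in $J$. Our results show that this depends on the price list. Sauré and Zeevi [2013] had already observed that products with low margins need little experimentation.

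Greedy algorithms for linear contextual bandits are known to succeed when contexts are sufficiently diverse [Kannan et al., 2018; Bastani et al., 2021]. Slivkins et al. [2025] characterize their success in finite model classes by *self-identifiability*: the feedback from a suboptimal action must reveal that it is suboptimal. The property described in Section 1 is of this kind. Their bounds depend on a separation between models and, with contexts, on the number and probabilities of the contexts. Ours are uniform over a continuous class and allow adversarial customers.

We use the follow-the-leader analysis of Hazan et al. [2007] and a stability argument in the manner of Koren and Levy [2015]. Turning a likelihood bound into a variance-sensitive reward bound follows the approach of Foster and Krishnamurthy [2021]. Fitting a logit model on a subset of alternatives is classical [Hausman and McFadden, 1984]. Our stopping probabilities adapt inverse gap weighting [Abe and Long, 1999; Foster and Rakhlin, 2020]. Zhang and Luo [2024] give reductions from MNL bandits to regression, with bounds that grow with the number of products.

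Section 3 gives the model and Section 4 the algorithms. Section 5 contains the main bounds and Section 6 extends them. Proofs not given in the text are in the appendices.

## 3 The Model

There are $J$ products with known revenues $1\ge r_1\ge\dots\ge r_J\ge0$, where $r_1>0$. Option $0$ denotes no purchase and has $r_0=0$. We write $[k]=\{1,\dots,k\}$. For a customer with features $z\in\mathbb R^d$ and an assortment $S\subseteq[J]$, the choice probabilities and expected revenue are

$$
\mathbb P_z(j;S,\theta)=\frac{e^{\langle\theta_j,z\rangle}}{1+\sum_{i\in S}e^{\langle\theta_i,z\rangle}},\qquad f_z(S,\theta)=\sum_{j\in S}r_j\,\mathbb P_z(j;S,\theta),
$$

where $j\in S\cup\{0\}$ and $\theta_0=0$. Every subset of $[J]$ is feasible.

**Assumption 1.** *All feature vectors satisfy $\|z\|_\infty\le B$. The true parameter $\theta^*$ lies in a known compact convex set $\Theta\subseteq\Theta_R:=\{\theta:\|\theta_j\|_1\le R\text{ for all }j\}$.*

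The ball $\{\|\theta\|_1\le R\}$ of Chen et al. is one such set, and the larger set $\Theta_R$ is another. Put $b=RB$ and $\kappa=e^b$. Every attraction $v_j=e^{\langle\theta_j,z\rangle}$ then lies in $[1/\kappa,\kappa]$.

In period $t=1,\dots,T$, the seller observes $z_t$, offers $S_t$, and observes a choice $y_t$ drawn from $\mathbb P_{z_t}(\cdot;S_t,\theta^*)$. The vector $z_t$ may depend arbitrarily on the past. The regret is

$$
\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\Big[\max_Sf_{z_t}(S,\theta^*)-f_{z_t}(S_t,\theta^*)\Big].
$$

### 3.1 Revenue Thresholds

We recall the structure of optimal assortments [Talluri and van Ryzin, 2004; Rusmevichientong and Topaloglu, 2012]. For any real $u$,

$$
\Big(1+\sum_{j\in S}v_j\Big)\big(f_z(S,\theta)-u\big)=\sum_{j\in S}v_j(r_j-u)-u. \tag{1}
$$

The right side is maximized by $S=\{j:r_j>u\}$, where it equals

$$
F(u)=\sum_{j=1}^Jv_j(r_j-u)_+-u.
$$

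The function $F$ is continuous and strictly decreasing. By (1), its unique root is the optimal revenue, and the products whose revenue exceeds this root form an optimal assortment. We always break ties in favor of this assortment, which has the form $[k]$.

### 3.2 The Size Ratio

Let $u_-$ be the root of $F$ when all attractions equal $1/\kappa$, and let $u_+$ be the root when they all equal $\kappa$. Define

$$
\underline k=\#\{j:r_j>u_+\},\qquad \overline k=\#\{j:r_j>u_-\},\qquad \Gamma=\overline k/\underline k .
$$

The root is nondecreasing in each attraction and is smaller than $r_1$. Hence, for every customer and every $\theta\in\Theta_R$, the optimal size lies between $\underline k\ge1$ and $\overline k\le J$. In particular $1\le\Gamma\le J$. The ratio is small for price lists with comparable steps.

**Proposition 3.1.** *If all steps $r_j-r_{j+1}$, $j<J$, lie in $[s,As]$ for some $s>0$, then $\Gamma\le2\kappa\sqrt A$.*

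*Proof.* We may assume $\underline k<\overline k$. Since $u_+\ge r_{\underline k+1}$ and $u_-<r_{\overline k}$, the equations defining the two roots give

$$
u_+\le\kappa As\,\frac{\underline k(\underline k+1)}2\le\kappa As\,\underline k^2,\qquad u_-\ge\frac s\kappa\,\frac{\overline k(\overline k-1)}2\ge\frac{s\overline k^2}{4\kappa}. \tag{2}
$$

The claim follows from $u_-\le u_+$. □

## 4 Algorithms

The loss of a record $(z,S,y)$ is $-\log\mathbb P_z(y;S,\theta)$. A *maximum likelihood estimate* (MLE) is any minimizer of the total loss over $\Theta$, selected measurably. In particular, the coefficients of products that have never been offered may take any feasible value.

The first algorithm is PRM applied to its own sales, starting from no data.

---

**Algorithm 1** Greedy PRM

In each period $t$:

1. Compute an MLE $\widehat\theta_t$ from the first $t-1$ records.
2. Offer the optimal assortment for $z_t$ under $\widehat\theta_t$.

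---

The second algorithm keeps errors about cheap products from affecting its forecasts for short assortments. Let $L=1+\lceil\log_2\Gamma\rceil$, and define the sizes

$$
m_l=\min\{2^l\underline k,\ \overline k\},\qquad l=0,\dots,L-1.
$$

For $\underline k\le k\le\overline k$, the *level* $l(k)$ is the least $l$ with $k\le m_l$. Note that $k\ge m_{l(k)}/2$.

The *restriction* of a record $(z,S,y)$ to $[m]$ is $(z,S\cap[m],y)$ if $y\le m$. Otherwise it is the empty record $(z,\emptyset,0)$, whose loss is zero. Given that $y\le m$, the choice follows the MNL model on $S\cap[m]$. Restricted records therefore follow the same model as the original ones.

---

**Algorithm 2** Nested PRM

Input: a parameter $\gamma\in(0,\infty]$. In each period $t$:

1. For each level $l$, compute an MLE $\widehat\theta^{\,l}$ from the past records restricted to $[m_l]$.
2. For $\underline k\le k<\overline k$, let $g_k=r_{k+1}-f_{z_t}([k],\widehat\theta^{\,l(k)})$. Let $g_{\overline k}=0$.
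3. Scan $k=\underline k,\underline k+1,\dots$ as follows. If $g_k\le0$, stop. If $g_k>0$ and $k=m_{l(k)}$, stop with probability $1/(1+\gamma g_k)$. Otherwise continue.
4. Offer $[k]$, where $k$ is the index at which the scan stopped.

---

With $\gamma=\infty$ there is no randomization. The seller adds the next product exactly when the fitted model says that doing so raises revenue. With $\gamma<\infty$, she sometimes offers a subset of that assortment. Each period requires $L$ convex programs.

## 5 Theory

### 5.1 Notation and Preliminaries

We write $c$ and $C$ for positive constants that depend only on $b$ and may change from line to line. As in Chen et al., $C$ may be exponential in $b$.

When the customer is fixed, we abbreviate $f_z([k],\theta)$ to $f(k,\theta)$. We write $f^*$ and $k^*$ for the true optimal revenue and size. For $\theta\in\Theta_R$, define

$$
D_k(\theta)=\mathrm{KL}\big(\mathbb P_z(\cdot;[k],\theta^*)\,\big\|\,\mathbb P_z(\cdot;[k],\theta)\big),\qquad e_k(\theta)=\sqrt{8\kappa^5D_k(\theta)/k}.
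$$

We repeatedly use the bounds

$$
\frac{\kappa^{-2}}{|S|+1}\le\mathbb P_z(j;S,\theta)\le\frac{\kappa^2}{|S|+1},\qquad j\in S\cup\{0\}. \tag{3}
$$

### 5.2 Theoretical Results for Greedy PRM

**Theorem 5.1 (Regret Without Exploration).** *Under Assumption 1, for every customer sequence, Algorithm 1 satisfies*

$$
\mathrm{Reg}(T)\le C\,\Gamma\sqrt{dT\log(2T)}.
$$

The estimates need not converge to $\theta^*$, so we cannot pass through a bound on the parameter error. Instead, we first bound the prediction error on the assortments actually offered. We then show that this error controls the loss against the optimal assortment.

#### 5.2.1 Estimation Error Bound

**Lemma 5.2 (Prediction Error).** *Consider records $(z_t,S_t,y_t)$ with $S_t\subseteq[k]$. Suppose that, given the past and $(z_t,S_t)$, the choice $y_t$ follows the model with parameter $\theta^*$. Let $\widehat\theta_t$ be an MLE from the first $t-1$ records, and let*

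$$
K_t=\mathrm{KL}\big(\mathbb P_{z_t}(\cdot;S_t,\theta^*)\,\big\|\,\mathbb P_{z_t}(\cdot;S_t,\widehat\theta_t)\big).
$$

*(a) With $\Lambda=1+\kappa^{12}d\log(1+4b^2T^2)\le Cd\log(2T)$, we have*

$$
\mathbb E\sum_{t=1}^TK_t\le k\Lambda. \tag{4}
$$

*(b) If the records are i.i.d., then $\mathbb EK_{n+1}\le Cdk/n$.*

The proof is in Appendix A. The bound grows with $k$, as the number of parameters does. The next lemma offsets this growth. An assortment of size $k$ can be optimal only if the revenue it generates has variance $O(1/k)$, so larger assortments need less accurate choice probabilities.

**Lemma 5.3 (Forecast Error).** *For $1\le k\le m\le\overline k$ and $\theta\in\Theta_R$,*

$$
|f(k,\theta)-f(k,\theta^*)|\le\frac mk\,e_m(\theta),\qquad e_k(\theta)\le\kappa\,\frac mk\,e_m(\theta).
$$

*Proof.* Let $P$ and $Q$ be the choice distributions for $[k]$ under $\theta^*$ and $\theta$. Since $k\le\overline k$, the definition of $u_-$ gives

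$$
\sum_{j=0}^k(r_j-u_-)^2\le\sum_{j=0}^k|r_j-u_-|\le u_-+\kappa u_-\le2\kappa.
$$

The squared Hellinger distance $\sum_j(\sqrt{P_j}-\sqrt{Q_j})^2$ is at most $D_k(\theta)$. By the Cauchy–Schwarz inequality and (3),

$$
\Big(\sum_{j=0}^k(P_j-Q_j)(r_j-u_-)\Big)^2\le D_k(\theta)\sum_{j=0}^k\big(\sqrt{P_j}+\sqrt{Q_j}\big)^2(r_j-u_-)^2\le\frac{8\kappa^3D_k(\theta)}k.
$$

The left side is the squared forecast error.

Conditioning a choice from $[m]$ on the event $y\le k$ gives a choice from $[k]$. By (3), this event has probability at least $\kappa^{-2}k/m$. The chain rule for relative entropy therefore gives $D_k(\theta)\le\kappa^2(m/k)D_m(\theta)$. Both claims follow. □

#### 5.2.2 Revenue Bound

*Proof of Theorem 5.1.* Fix a period. Let $[k]$ be the offered assortment, let $\widehat f=f(k,\widehat\theta_t)$ be its forecast revenue, and put

$$
\delta_t=(k/\underline k)\,e_k(\widehat\theta_t).
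$$

Lemma 5.3 gives $\widehat f-f^*\le\widehat f-f(k,\theta^*)\le\delta_t$.

Suppose that $f^*>\widehat f$. Then

$$
[k^*]=\{j:r_j>f^*\}\subseteq\{j:r_j>\widehat f\}=[k].
$$

Since $[k]$ is optimal under $\widehat\theta_t$ and $\underline k\le k^*\le k$, Lemma 5.3 also gives

$$
f^*-\widehat f\le f(k^*,\theta^*)-f(k^*,\widehat\theta_t)\le\delta_t.
$$

In all cases, therefore,

$$
|f^*-\widehat f|\le\delta_t,\qquad f^*-f(k,\theta^*)\le2\delta_t. \tag{5}
$$

Every offered assortment lies in $[\overline k]$, and $\delta_t^2\le8\kappa^5\overline kK_t/\underline k^2$. By (4),

$$
\mathbb E\sum_t\delta_t^2\le8\kappa^5\Gamma^2\Lambda. \tag{6}
$$

The Cauchy–Schwarz inequality now gives $\mathrm{Reg}(T)\le C\Gamma\sqrt{T\Lambda}$. □

The simulations of Chen et al. use revenues evenly spaced on $[5,25]$, which rescale to $[1/5,1]$. For this price list we can say more.

**Corollary 5.4.** *If $J\ge2$ revenues are evenly spaced on $[1/5,1]$, then Algorithm 1 satisfies*

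$$
\mathrm{Reg}(T)\le C\min\Big\{\sqrt{dT\log(2T)},\ \ \sqrt{dT\log(2T)/J}+d\sqrt J\log(2T)\Big\}.
$$

*Proof.* Proposition 3.1 gives $\Gamma\le2\kappa$, and hence the first bound.

The step is $s=4/(5(J-1))$. If $\underline k<J$, then (2) gives $1-s\underline k=r_{\underline k+1}\le u_+\le\kappa s\underline k^2$. Thus $\underline k\ge c\sqrt J$, which also holds if $\underline k=J$.

Let $v_j$ be the true attractions. Applying (1) with $u=f^*$ and using $F(f^*)=0$, we get

$$
f^*-f(k,\theta^*)=\frac{\sum_{j\in[k]\triangle[k^*]}v_j|r_j-f^*|}{1+\sum_{j\le k}v_j}.
$$

Each revenue in the numerator lies between $f^*$ and $\widehat f$. By (5), there are at most $1+\delta_t/s$ of them, so the gap is at most $\kappa^2\delta_t(1+\delta_t/s)/\underline k$. Summing and using (6) gives the second bound. □

**Remark 5.5.** *The inclusion $[k^*]\subseteq[k]$ is what removes the need to explore. It has no counterpart when only one product may be shown, or in the pricing model of Chen et al. with a separate effect for each price. Without features, those problems are multi-armed bandits, where a greedy policy can settle on a suboptimal arm forever.*

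### 5.3 Theoretical Results for Nested PRM

**Theorem 5.6 (Nested Regret Bounds).** *Under Assumption 1, for every customer sequence, Algorithm 2 satisfies the following.*

*(a) With $\gamma=\infty$, $\ \mathrm{Reg}(T)\le C\sqrt{\Gamma dT\log(2T)}$.*

*(b) With $\gamma=\sqrt{T/\Lambda}$, $\ \mathrm{Reg}(T)\le C\log(2\Gamma)\sqrt{dT\log(2T)}$.*

The proof rests on a deterministic bound for a single scan, proved in Appendix B.

**Lemma 5.7 (Loss of One Scan).** *Suppose that the scan stops at $k$. Put $\varepsilon=e_k(\widehat\theta^{\,l(k)})$ and $\varepsilon_i=e_{m_i}(\widehat\theta^{\,i})$. Then*

$$
f^*-f(k,\theta^*)\le(g_k)_++4\kappa^4\Big[\varepsilon+\sum_{i<l(k)}(\varepsilon_i-g_{m_i})_+\Big].
$$

*Proof of Theorem 5.6.* Let $k_t$ and $l_t$ be the size and level offered in period $t$. Write $\varepsilon(t)$ and $\varepsilon_i(t)$ for the corresponding errors. We apply (4) to the records restricted to $[m_i]$, regarding the indicator of $y_t\le m_i$ as revealed before $y_t$.

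If $l_t=i$, the restriction keeps the whole record, and $k_t\ge m_i/2$. Hence $\mathbb E\sum_t\mathbb I(l_t=i)\varepsilon(t)^2\le16\kappa^5\Lambda$. Summing over levels gives

$$
\mathbb E\sum_t\varepsilon(t)^2\le16\kappa^5L\Lambda. \tag{7}
$$

If $l_t>i$, the restricted assortment is $[m_i]$ with conditional probability at least $\kappa^{-2}m_i/\overline k$. In this case $m_i=2^i\underline k$, so

$$
\mathbb E\sum_t\mathbb I(l_t>i)\,\varepsilon_i(t)^2\le8\kappa^7\,2^{-i}\,\Gamma\Lambda. \tag{8}
$$

(a) The scan stops only when $g_k\le0$, and $g_{m_i}>0$ at every level it passes. Lemma 5.7, (7), (8), and the Cauchy–Schwarz inequality give

$$
\mathrm{Reg}(T)\le C\sqrt{TL\Lambda}+C\sum_{i\ge0}\sqrt{2^{-i}T\Gamma\Lambda}\le C\sqrt{\Gamma T\Lambda},
$$

where we used $L\le2\Gamma$.

(b) Condition on the past and on $z_t$. Let $\pi_i$ be the probability that the scan reaches $m_i$ and finds $g_{m_i}>0$. When $\pi_i>0$, let $p_i=1/(1+\gamma g_{m_i})$. The sums below run over these levels. First,

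$$
\mathbb E(g_k)_+=\sum_i\pi_ip_ig_{m_i}\le L/\gamma.
$$

Next, we have $\varepsilon_i\le\gamma p_i\varepsilon_i^2+1/(4\gamma p_i)$, and $1/(4\gamma p_i)=1/(4\gamma)+g_{m_i}/4$. Therefore

$$
(\varepsilon_i-g_{m_i})_+\le\gamma p_i\varepsilon_i^2+\frac1{4\gamma}.
$$

The scan stops at $m_i$ with probability $\pi_ip_i$, and then $\varepsilon=\varepsilon_i$. It follows that

$$
\mathbb E\sum_{i<l(k)}(\varepsilon_i-g_{m_i})_+\le\sum_i\pi_i\Big(\gamma p_i\varepsilon_i^2+\frac1{4\gamma}\Big)\le\gamma\,\mathbb E\varepsilon^2+\frac L{4\gamma}.
$$

Finally, $\varepsilon\le\gamma\varepsilon^2+1/(4\gamma)$. By Lemma 5.7, the expected loss in the period is at most $C(L/\gamma+\gamma\,\mathbb E\varepsilon^2)$. Summing and using (7),

$$
\mathrm{Reg}(T)\le CL\,(T/\gamma+\gamma\Lambda)=2CL\sqrt{T\Lambda}.\qquad\square
$$

### 5.4 Lower Bounds

Our first lower bound applies to all policies. The second concerns the two greedy policies. Both are proved in Appendix C.

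**Theorem 5.8 (All Policies).** *Let $J\ge2$ and $r=(1,1/2,0,\dots,0)$, so that $\Gamma\le2$. For every policy, there are a customer sequence and a parameter with $\|\theta^*\|_1\le R$ for which*

$$
\mathrm{Reg}(T)\ge c\min\{\sqrt{dT},\,T^{3/4}\}.
$$

**Theorem 5.9 (Greedy Policies).** *Let $J\ge2$, $d=B=1$, $R=2$, $\Theta=\Theta_R$, and $r=(1,1/2,\dots,1/2)$, so that $\Gamma=J$. There are a universal $c>0$ and a number $T_0(J)$ with the following property. For each $T\ge T_0(J)$, there is an instance on which both Algorithm 1 and Algorithm 2 with $\gamma=\infty$ have*

$$
\mathrm{Reg}(T)\ge c\sqrt{\Gamma T}.
$$

Thus, over price lists with bounded $\Gamma$ and for $T\ge d^2$, unmodified PRM is minimax optimal up to a factor $\sqrt{\log T}$. In general, the factor $\sqrt\Gamma$ in Theorem 5.6(a) cannot be improved, so the random stopping in part (b) gives a real gain.

## 6 Extensions of Theory

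### 6.1 High-Dimensional Setting

The proofs of Theorems 5.1 and 5.6 use only two properties of the estimates: they lie in $\Theta_R$, and they satisfy (4). When $d$ is large, a different estimator gives a smaller $\Lambda$.

For each product $j$, run exponential weights over the $2d$ vertices of the $\ell_1$ ball of radius $R$, and let $\widehat\theta_{t,j}$ be the weighted mean. The loss of a vertex is its inner product with

$$
\big(\mathbb P_{z_t}(j;S_t,\widehat\theta_t)-\mathbb I(y_t=j)\big)z_t,
$$

which is the $j$-th block of the gradient of the record's loss. We take this block to be zero when $j\notin S_t$.

With $N$ experts and losses in $[0,1]$, suitably tuned exponential weights has regret at most $\sqrt{(T/2)\log N}$ [Cesa-Bianchi and Lugosi, 2006, Theorem 2.2]. Our losses lie in $[-b,b]$. Summing over the $k$ products and using convexity, the total log loss exceeds that of $\theta^*$ by at most $kb\sqrt{2T\log(2d)}$. Taking expectations gives (4) with

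$$
\Lambda=b\sqrt{2T\log(2d)}.
$$

Theorems 5.1 and 5.6 therefore hold for this estimator with $\sqrt{dT\log(2T)}$ replaced by $T^{3/4}\log^{1/4}(2d)$.

Let $\mathcal R(d,J,T)$ be the minimax regret over $\theta^*\in\Theta_R$ and customer sequences, for the least favorable known price list.

**Theorem 6.1 (Minimax Regret).** *For all $d,T\ge1$ and $J\ge2$,*

$$
c\min\{\sqrt{dT},T^{3/4}\}\le\mathcal R(d,J,T)\le C\log(2T)\min\Big\{\sqrt{dT\log(2T)},\ T^{3/4}\log^{1/4}(2d)\Big\}.
$$

*Proof.* The lower bound is Theorem 5.8. For the upper bound, keep only the first $\min\{J,T\}$ products. This loses nothing when $k^*\le T$. When $k^*>T$, identity (1) with $S=[T]$ and $u=f^*$ shows that it loses at most $\kappa/T$ per period. The remaining catalog has $\Gamma\le T$. Apply Theorem 5.6(b) with the better of the two estimators. □

### 6.2 Offline Setting

A regret bound concerns the customers who actually arrive. Chen et al. seek a guarantee for every feature vector, which requires some diversity in the data. If the seller can choose the logged assortments, $L$ distinct assortments are enough.

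**Theorem 6.2 (Uniform Revenue Gap).** *Suppose that Assumption 1 holds and that $z_1,\dots,z_n$ are i.i.d. with $\lambda_{\min}(\mathbb Ezz^\top)\ge\rho>0$. Offer each customer $[m_l]$, with $l$ drawn independently and uniformly from $\{0,\dots,L-1\}$. Let $\widehat S(z)$ be the output of Algorithm 2 with $\gamma=\infty$, fitted to these records. Then*

$$
\mathbb E\sup_{\|z\|_\infty\le B}\Big[\max_Sf_z(S,\theta^*)-f_z(\widehat S(z),\theta^*)\Big]\le C\log^{3/2}(2\Gamma)\,\frac{Bd}{\sqrt{\rho n}}.
$$

The proof is in Appendix D. Theorem 5.6 of Chen et al. is a high-probability statement for logs that cover every product. Ours holds in expectation for designed logs, and it replaces their factor $J^4/\sqrt\nu$ by at most $\log^{3/2}(2J)$.

## 7 Extensions and Future Work

We have shown that a seller with unconstrained logit assortments can learn to personalize by repeatedly fitting her own sales. For price lists with comparable steps, this attains the minimax rate up to a logarithm when $T\ge d^2$, whatever the size of the catalog. For other price lists it is enough to offer fewer products from time to time.

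Several questions remain. For the joint MLE of Algorithm 1, we have only placed the worst-case dependence between $\sqrt\Gamma$ and $\Gamma$. Our constants are exponential in $RB$, and the proofs use the lower bound $e^{-RB}$ on each attraction. Catalogs with many products of vanishing attraction therefore need a different argument. We have also assumed a well-specified model, and we have not tested the algorithms numerically. It would be useful to know how much of the self-correction survives when customer choice departs from the logit model.

## References

N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. In *ICML*, 1999.

H. Bastani, M. Bayati, and K. Khosravi. Mostly exploration-free algorithms for contextual bandits. *Management Science*, 67(3), 2021.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

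X. Chen, Z. Owen, C. Pixton, and D. Simchi-Levi. A statistical learning approach to personalization in revenue management. Working paper, 2015. A later version appeared in *Management Science*, 2022. Our comparisons refer to the working paper.

X. Chen, Y. Wang, and Y. Zhou. An optimal policy for dynamic assortment planning under uncapacitated multinomial logit models. arXiv:1805.04785, 2018.

X. Chen, Y. Wang, and Y. Zhou. Dynamic assortment optimization with changing contextual information. *Journal of Machine Learning Research*, 21, 2020.

W. C. Cheung and D. Simchi-Levi. Thompson sampling for online personalized assortment optimization problems with multinomial logit choice models. Working paper, 2017.

D. Foster and A. Krishnamurthy. Efficient first-order contextual bandits: Prediction, allocation, and triangular discrimination. In *NeurIPS*, 2021.

D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. In *ICML*, 2020.

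Y. Han, H. Zhong, M. Lu, J. Blanchet, and Z. Zhou. Learning an optimal assortment policy under observational data. arXiv:2502.06777, 2025.

J. Hausman and D. McFadden. Specification tests for the multinomial logit model. *Econometrica*, 52(5), 1984.

E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69, 2007.

N. Kallus and M. Udell. Dynamic assortment personalization in high dimensions. *Operations Research*, 68(4), 2020.

S. Kannan, J. Morgenstern, A. Roth, B. Waggoner, and Z. S. Wu. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. In *NeurIPS*, 2018.

T. Koren and K. Levy. Fast rates for exp-concave empirical risk minimization. In *NeurIPS*, 2015.

J. Lee and M. Oh. Nearly minimax optimal regret for multinomial logistic bandit. In *NeurIPS*, 2024.

M. Oh and G. Iyengar. Multinomial logit contextual bandits: Provable optimality and practicality. In *AAAI*, 2021.

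Y. Peeters and A. den Boer. Stochastic approximation for uncapacitated assortment optimization under the multinomial logit model. *Naval Research Logistics*, 69(7):927–938, 2022.

P. Rusmevichientong and H. Topaloglu. Robust assortment optimization in revenue management under the multinomial logit choice model. *Operations Research*, 60(4), 2012.

D. Sauré and A. Zeevi. Optimal dynamic assortment planning with demand learning. *Manufacturing & Service Operations Management*, 15(3), 2013.

A. Slivkins, Y. Xu, and S. Zuo. Greedy algorithm for structured bandits: A sharp characterization of asymptotic success / failure. arXiv:2503.04010, 2025.

K. Talluri and G. van Ryzin. Revenue management under a general discrete choice model of consumer behavior. *Management Science*, 50(1):15–33, 2004.

M. Zhang and H. Luo. Contextual multinomial logit bandits with general value functions. In *NeurIPS*, 2024.

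Y. Zhang, Y. Han, H. Shan, J. Blanchet, and Z. Zhou. Optimal online and offline algorithms for contextual MNL with applications to assortment and pricing. arXiv:2604.19008, 2026.

## A Proof of Lemma 5.2

Only the first $k$ blocks of $\theta$ enter the losses, so we project $\Theta$ onto them and work in $\mathbb R^{dk}$. Let $\ell_t$ be the loss of record $t$, and let $\mathcal L_t=\sum_{s\le t}\ell_s$.

*Curvature.* For a direction $x=(x_1,\dots,x_k)$, with $x_0=0$,

$$
x^\top\nabla^2\ell_t(\theta)\,x=\operatorname{Var}_{y\sim\mathbb P_{z_t}(\cdot;S_t,\theta)}\langle x_y,z_t\rangle. \tag{9}
$$

This does not depend on $y_t$. Put $H_t=\nabla^2\ell_t(\theta^*)$. By (3), choice probabilities under two parameters differ by a factor of at most $\kappa^4$. Since $\operatorname{Var}X=\min_a\mathbb E(X-a)^2$, it follows that

$$
\kappa^{-4}H_t\preceq\nabla^2\ell_t(\theta)\preceq\kappa^4H_t\qquad\text{for all }\theta\in\Theta.
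$$

Let $w_t=\nabla\ell_t(\widehat\theta_t)$, and let $\mathbb E_t$ denote expectation given the past and $(z_t,S_t)$. If $y_t$ were drawn under $\widehat\theta_t$, the second moment matrix of $w_t$ would be $\nabla^2\ell_t(\widehat\theta_t)$. Changing the law of $y_t$ costs another factor $\kappa^4$, so

$$
\mathbb E_t\,w_tw_t^\top\preceq\kappa^8H_t. \tag{10}
$$

*Stability.* Let $x=\widehat\theta_t-\widehat\theta_{t+1}$. The optimality conditions give $\langle\nabla\mathcal L_{t-1}(\widehat\theta_t),x\rangle\le0$ and $\langle\nabla\mathcal L_t(\widehat\theta_{t+1}),x\rangle\ge0$. Hence

$$
\langle w_t,x\rangle\ge\big\langle\nabla\mathcal L_t(\widehat\theta_t)-\nabla\mathcal L_t(\widehat\theta_{t+1}),x\big\rangle\ge\kappa^{-4}\sum_{s\le t}x^\top H_sx.
$$

For the analysis only, set $\lambda=1/(4R^2T)$ and $A_t=\lambda I+\sum_{s\le t}H_s$. Since $\|x\|_2^2\le4R^2k$, we have $x^\top A_tx\le\kappa^4\langle w_t,x\rangle+k/T$. Therefore

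$$
\langle w_t,x\rangle\le\frac{\kappa^4}2w_t^\top A_t^{-1}w_t+\frac{x^\top A_tx}{2\kappa^4}\le\frac{\kappa^4}2w_t^\top A_t^{-1}w_t+\frac12\langle w_t,x\rangle+\frac k{2T}.
$$

By convexity, $\ell_t(\widehat\theta_t)-\ell_t(\widehat\theta_{t+1})\le\langle w_t,x\rangle$. The matrix $A_t$ does not depend on $y_t$, so (10) gives

$$
\mathbb E_t\big[\ell_t(\widehat\theta_t)-\ell_t(\widehat\theta_{t+1})\big]\le\kappa^{12}\operatorname{tr}(A_t^{-1}H_t)+k/T. \tag{11}
$$

*Part (a).* Induction on the number of records shows that

$$
\sum_{t\le T}\ell_t(\widehat\theta_{t+1})\le\mathcal L_T(\widehat\theta_{T+1})\le\mathcal L_T(\theta^*).
$$

Also, $K_t=\mathbb E_t[\ell_t(\widehat\theta_t)-\ell_t(\theta^*)]$. Thus $\mathbb E\sum_tK_t$ is at most the expected sum of the right sides of (11).

Concavity of the log determinant gives $\operatorname{tr}(A_t^{-1}H_t)\le\log\det A_t-\log\det A_{t-1}$. Since $\operatorname{tr}H_t\le\|z_t\|_2^2\le dB^2$, we obtain

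$$
\sum_{t\le T}\operatorname{tr}(A_t^{-1}H_t)\le dk\log\Big(1+\frac{TB^2}{\lambda k}\Big)\le dk\log(1+4b^2T^2).
$$

This proves (4).

*Part (b).* Apply (11) with $t=T=n+1$. Choose $\widehat\theta_{n+2}$ to be the minimizer of least Euclidean norm, which is a symmetric function of the records. By exchangeability,

$$
\mathbb E\,\ell_{n+1}(\widehat\theta_{n+2})=\frac{\mathbb E\,\mathcal L_{n+1}(\widehat\theta_{n+2})}{n+1}\le\mathbb E\,\ell_{n+1}(\theta^*),\qquad \mathbb E\operatorname{tr}(A_{n+1}^{-1}H_{n+1})\le\frac{dk}{n+1}.
$$

Hence $\mathbb EK_{n+1}\le(\kappa^{12}d+1)k/(n+1)$. □

## B Proof of Lemma 5.7

If $k<k^*$, then $k<\overline k$ and $f^*<r_{k+1}$. Lemma 5.3 gives

$$
f^*-f(k,\theta^*)\le r_{k+1}-f(k,\theta^*)\le g_k+\varepsilon,
$$

which is sufficient.

Now suppose that $k\ge k^*$. Using the true attractions, define

$$
V_j=1+\sum_{i\le j}v_i,\qquad G_j=f(j,\theta^*)-r_{j+1},\qquad q_j=v_{j+1}/V_{j+1}.
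$$

Direct calculation gives $f(j,\theta^*)-f(j+1,\theta^*)=q_jG_j$. Hence

$$
f^*-f(k,\theta^*)=\sum_{j=k^*}^{k-1}q_jG_j. \tag{12}
$$

By (1), $V_jG_j=F(r_{j+1})$. This is nondecreasing in $j$, and it is nonnegative for $j\ge k^*$. If $k^*\le j\le j'<k$ and the two indices have the same level, then $j'\le2j$, and so

$$
0\le G_j\le(V_{j'}/V_j)\,G_{j'}\le2\kappa^2G_{j'}.
$$

The sum of $q_j$ over one level is at most $\kappa^2$. Indeed, level $0$ has a single index. Level $i\ge1$ has at most $m_{i-1}$ indices, each with $q_j\le\kappa^2/m_{i-1}$ by (3). Each level appearing in (12) thus contributes at most $2\kappa^4G_{j'}$, where $j'$ is its last index in the sum.

For a level $i<l(k)$, we have $j'=m_i$, and Lemma 5.3 gives $G_{m_i}\le\varepsilon_i-g_{m_i}$. If level $l(k)$ appears, then $j'=k-1$. The scan passed this index, so $g_{k-1}>0$. Lemma 5.3, applied to the sizes $k-1\le k$, gives $G_{k-1}\le2\varepsilon-g_{k-1}\le2\varepsilon$. Adding the contributions proves the lemma. □

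## C Proofs of the Lower Bounds

### C.1 Proof of Theorem 5.8

We use Assouad's hypercube argument. Let $m$ be the largest power of two that is at most $\min\{d,\sqrt T\}$. Let $H$ be an $m\times m$ Hadamard matrix, and set

$$
\epsilon=\tfrac12\min\{1,b\}\sqrt{m/T}.
$$

Customer type $i$ has features equal to $B$ times row $i$ of $H$, padded with zeros. Each type arrives $n=\lfloor T/m\rfloor$ times in the first $mn\ge T/2$ periods.

For $\sigma\in\{-1,1\}^m$, let $\theta_1^*=\epsilon H^\top\sigma/(Bm)$, again padded with zeros, and let all other blocks be zero. Then $\|\theta^*\|_1\le\sqrt m\,\|\theta_1^*\|_2=\epsilon\sqrt m/B\le R$. For type $i$, product 1 has attraction $v=e^{\epsilon\sigma_i}\in[1/2,2]$.

The best assortment without product 2 earns $v/(1+v)$. The best one with product 2 earns $(v+1/2)/(2+v)$. The first exceeds the second by

$$
\frac{v-1}{2(1+v)(2+v)},
$$

which has the sign of $\sigma_i$ and absolute value at least $\epsilon/48$. A wrong decision about product 2 therefore costs at least $\epsilon/48$.

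Flipping $\sigma_i$ affects only type $i$. By (9), the relative entropy per such customer is at most $(2\epsilon)^2/8$ for any assortment. Over the first $mn$ periods, the total is at most $n\epsilon^2/2\le1/8$. Pinsker's inequality bounds the total variation distance by $1/4$.

Under a uniformly random $\sigma$, each of these $mn$ decisions is thus wrong with probability at least $3/8$. The average regret is at least $T\epsilon/256\ge c\sqrt{mT}$, which proves the theorem. □

### C.2 Proof of Theorem 5.9

Here $u_-<1/2<u_+$, so $\underline k=1$ and $\overline k=J$. Let $z_t=1$ for all $t$, and set

$$
h=\lfloor T/(4J)\rfloor,\qquad \Delta=h^{-1/2},\qquad \theta^*=(\Delta,0,\dots,0).
$$

We take $T$ large enough that $\Delta\le1/2$, so that $v=e^\Delta\le2$. Neither policy uses the horizon, so we may run it indefinitely. Both always offer a set $[k]$ with $k\ge1$.

At any time, let $N_j$ count the choices of option $j$. For $a\ge2$, let $M_a$ count the choices in $\{0,\dots,a-1\}$ made while product $a$ was on offer.

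*Step 1: a likely event.* Choose $\eta=\eta(J)>0$ such that

$$
(a+1)(e^\eta-1)+e^{-\eta(a+6)}-1\le0\qquad\text{for }2\le a\le J.
$$

This is possible because the left side vanishes at $\eta=0$ with derivative $-5$.

When $a$ is offered, a choice in $\{0,\dots,a-1\}$ is at most $a+1$ times as likely as a choice of $a$. Hence $\exp(\eta(M_a-(a+6)N_a))$ is a supermartingale. Put $u=\log(20J)/\eta$. By the maximal inequality and a union bound, the event

$$
\mathcal E=\{M_a-(a+6)N_a\le u\text{ for all }a\ge2\text{ and at all times}\}
$$

has probability at least $0.95$.

*Step 2: on $\mathcal E$, both policies offer $[J]$ whenever $N_1-N_0<-u$.* Consider any one of the MLEs, ignoring empty records, and suppose that $\widehat\theta_1\ge0$. Let $\widehat N_j$ and $\widehat M_a$ be the fitted expected counts in its records. For products within the range of this fit, restriction does not change the observed counts.

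The derivative of the total loss with respect to $\theta_j$ is $\widehat N_j-N_j$. Therefore $\widehat N_j\le N_j$ unless $\widehat\theta_j=-2$. In particular,

$$
N_1\ge\widehat N_1=e^{\widehat\theta_1}\widehat N_0\ge\widehat N_0.
$$

If $\widehat N_j\le N_j$ for every product in the fit, then $\widehat N_0\ge N_0$, and so $N_1\ge N_0$.

Otherwise, let $a\ge2$ be the first product with $\widehat N_a>N_a$. Then $\widehat\theta_a=-2$, and

$$
\widehat M_a=\widehat N_a\,e^2\Big(1+\sum_{j=1}^{a-1}e^{\widehat\theta_j}\Big)\ge(2e^2+a-2)N_a\ge(a+6)N_a.
$$

A record that does not contain $a$ contributes exactly one to both the fitted and the observed count of $\{0,\dots,a-1\}$. Hence, on $\mathcal E$,

$$
N_1-N_0\ge\widehat N_0-N_0\ge\sum_{j=0}^{a-1}(\widehat N_j-N_j)=\widehat M_a-M_a\ge-u.
$$

It follows that $N_1-N_0<-u$ forces $\widehat\theta_1<0$ in every fit. By (1), all fitted revenues are then below $1/2$, so both policies offer $[J]$.

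*Step 3: this happens in a constant fraction of periods.* Call a period *informative* if its choice is $0$ or $1$. Let $W_n$ be the value of $N_1-N_0$ after $n$ informative periods. Whatever assortments are offered, $W_n$ is a random walk with i.i.d. steps $\pm1$ of mean $\tanh(\Delta/2)\le\Delta/2$.

For $h\le n<2h$, its mean is at most $\sqrt{n/2}$. The number $u$ depends only on $J$, and a standard normal variable falls below $-1/\sqrt2$ with probability greater than $0.23$. The Berry–Esseen theorem thus gives $\Pr(W_n<-u)\ge0.2$ for all such $n$, once $T\ge T_0(J)$.

Each period is informative with conditional probability at least $1/J$. By comparison with a binomial variable and Chebyshev's inequality, at least $2h$ of the first $T$ periods are informative with probability at least $1-1/h$. Enlarging $T_0(J)$, we may assume that this is at least $0.95$.

By Steps 1 and 2, for each $h\le n<2h$, informative period number $n+1$ occurs by time $T$ and offers $[J]$ with probability at least $0.1$. A period offering $[J]$ is informative with probability at most $3/J$. The expected number of periods offering $[J]$ is therefore at least $hJ/30\ge T/240$.

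Each such period loses

$$
\Big(\frac v{1+v}-\frac12\Big)\frac{J-1}{J+v}\ge\frac\Delta{20}.
$$

Since $\Delta\ge2\sqrt{J/T}$, the regret is at least $\sqrt{JT}/2400$. □

## D Proof of Theorem 6.2

Fix a level $i$, and write $D(z)$ for $D_{m_i}(\widehat\theta^{\,i})$ at customer $z$. The restricted records are i.i.d. With probability $1/L$, independently of $z$, a new customer is offered exactly $[m_i]$. Lemma 5.2(b) therefore gives

$$
\mathbb E\,\mathbb E_zD(z)\le CLdm_i/n.
$$

Let $x=\widehat\theta^{\,i}-\theta^*$. Let $M$ be the covariance matrix of $x_y$ when $y$ is uniform on $\{0,\dots,m_i\}$. Taylor's theorem, (9), and (3) give

$$
\tfrac12\kappa^{-2}z^\top Mz\le D(z)\le\tfrac12\kappa^2z^\top Mz.
$$

We have $\mathbb E_zz^\top Mz\ge\rho\operatorname{tr}M$, and $z^\top Mz\le dB^2\operatorname{tr}M$ for every admissible $z$. Hence $\sup_zD(z)\le\kappa^4(dB^2/\rho)\,\mathbb E_zD(z)$, and so

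$$
\mathbb E\sup_z\varepsilon_i^2\le\frac{CLd^2B^2}{\rho n}.
$$

Lemma 5.3 gives $\varepsilon\le2\kappa\varepsilon_{l(k)}$. With $\gamma=\infty$, Lemma 5.7 then bounds the revenue gap at every $z$ by $C\sum_{i=0}^{L-1}\varepsilon_i$. Taking the supremum and the expectation gives $CL^{3/2}Bd/\sqrt{\rho n}$, as claimed. □
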